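# ON THE LINEAR CONVERGENCE HYPOTHESIS IN QUASI-NEWTON METHODS FOR CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Boggs, Tolle and Wang deduces Q-superlinear from Q-linear convergence for the constrained BFGS and DFP methods, when the matrices are bounded and the Hessian of the Lagrangian is positive definite at a regular solution. We examine how far the hypotheses on the rate and on the matrices can be weakened, for unit steps and undamped updates in the convex Broyden class. We replace boundedness by uniform bounds on the curvature measured along the steps. Then Q-linear convergence still suffices for every update, and convergence alone suffices for BFGS. For every other update in the class, two-step Q-linear convergence does not suffice, however small its ratio. The examples have five variables, two quadratic constraints and specially chosen starting data, and all the Lagrangian functions they encounter are uniformly convex.

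## 1. Introduction

This paper concerns the rate at which quasi-Newton methods converge to a solution $x^*$ of

$$\text{(NLP)}\qquad \text{Minimize } f(x)\quad\text{subject to } g(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Let $l(x,\lambda)=f(x)+\lambda^Tg(x)$. Given $x^0$ and a symmetric positive definite $B_0$, the methods compute

$$B_k\delta^k=-l_x(x^k,\lambda^{k+1}),\qquad g(x^k)+\nabla g(x^k)^T\delta^k=0,\tag{1.1}$$

$$x^{k+1}=x^k+\delta^k,\qquad y^k=l_x(x^{k+1},\lambda^{k+1})-l_x(x^k,\lambda^{k+1}).\tag{1.2}$$

With the index suppressed, the next matrix is

$$B_+=\Pi^T\Big(B-(1-\phi)\frac{B\delta\delta^TB}{a}\Big)\Pi+\frac{yy^T}{b},\tag{1.3}$$

where $a=\delta^TB\delta$, $b=y^T\delta$ and $\Pi=I-\delta y^T/b$. The parameter $\phi\in[0,1]$ is fixed. This is the convex Broyden class, with BFGS at $\phi=0$ and DFP at $\phi=1$.

Write $e_k=|x^k-x^*|$. Convergence is *$j$-step Q-linear* if $\limsup e_{k+j}/e_k<1$, and *Q-linear* if this holds for $j=1$. It is *R-linear* if $\limsup e_k^{1/k}<1$. The superlinear notions require the corresponding limits to be zero.

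Boggs, Tolle and Wang [1] characterized Q-superlinear convergence of $\{x^k\}$ by a projected Dennis–Moré condition. They then proved [1, Theorem 3.2] that, if $l_{xx}(x^*,\lambda^*)$ is positive definite, a Q-linearly convergent BFGS or DFP sequence converges Q-superlinearly. Their standing assumptions include boundedness of $\{B_k\}$, which gives $\lambda^k\to\lambda^*$. The rate hypothesis concerns $x^k$ alone. Linear convergence was also assumed in their characterization, where it was later found to be unnecessary; see Stoer and Tapia [12]. We ask what is needed in the theorem on the updates.

The unconstrained theory suggests that the kind of linear convergence should not matter. There $\sum e_k<\infty$ suffices, for BFGS and DFP by Dennis and Moré [6] and for the convex class by Griewank and Toint [7]. For constrained problems, Powell [11] and Byrd, Tapia and Zhang [5] derive superlinear rates from assumed convergence of modified BFGS methods. With inexact line searches, Byrd, Nocedal and Yuan [4] extend the unconstrained BFGS theory to every $\phi<1$. One might therefore expect that at most DFP could behave differently.

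The closest negative results address other questions. Byrd [2] and Yuan [14] give reduced Hessian iterations which converge two-step, but not one-step, Q-superlinearly. Wu, Wang and Hu [13] show that a stabilized method can converge quadratically in $(x,\lambda)$ without converging Q-superlinearly in $x$. These examples alternate between two kinds of step, as ours does, but they all converge R-superlinearly. Liu, Wang, Wen, Yuan and Zhang [9] show that unconstrained DFP with Wolfe line searches need not converge. Their objective has a Hölder continuous Hessian, and their iterates stay away from the minimizer.

In place of a bound on $B_k$ we use the curvature condition

$$(y^k)^T\delta^k\ge\mu|\delta^k|^2,\qquad |y^k|\le M|\delta^k|,\tag{1.4}$$

with positive constants $\mu$ and $M$. Under the hypotheses of [1, Theorem 3.2] it holds for all large $k$.

We first show (Theorem 3.1) that, given (1.4) and a positive definite $l_{xx}(x^*,\lambda^*)$, either bounded matrices or a Q-linear rate makes a convergent sequence Q-superlinear. For BFGS neither is needed.

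The main result (Theorem 4.1) shows where this improvement stops. For every $\phi\in(0,1]$ and every sufficiently small $\rho>0$, there is a problem with quadratic $f$ and $g$ and $l_{xx}(x^*,\lambda^*)=I$, and a run satisfying (1.4), such that

$$e_{2j+1}/e_{2j}\to\rho,\qquad e_{2j+2}/e_{2j+1}\to1.$$

This run is not even R-superlinearly convergent. Thus, under our assumptions, *$j$-step Q-linear convergence guarantees superlinear convergence if and only if $j=1$ or the update is BFGS.*

## 2. Basic notation and assumptions

The functions $f$ and $g$ are of class $C^3$. At the solution, the $n\times m$ matrix $\nabla g(x^*)$ has rank $m$, $l_x(x^*,\lambda^*)=0$, and $H=l_{xx}(x^*,\lambda^*)$ is positive definite. The Euclidean norm and its induced matrix norm are written $|\cdot|$.

In this section and the next we consider an infinite run of (1.1)–(1.3) with $\delta^k\ne0$ which satisfies (1.4) and has $x^k\to x^*$. All the $B_k$ are then positive definite. The letter $C$ denotes constants independent of $k$, and we discard finitely many iterations when convenient.

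Put

$$d_k=|\lambda^{k+1}-\lambda^*|,\qquad \epsilon_k=\frac{|y^k-H\delta^k|}{|\delta^k|},\qquad \eta_k=\frac{|(B_k-H)\delta^k|}{|\delta^k|}.$$

Equations (1.1) and (1.2) give

$$d_k\le C(|B_k\delta^k|+e_k),\qquad \epsilon_k\le C(d_k+e_k+e_{k+1}).\tag{2.1}$$

Multiplying the first equation of (1.1) by $\delta^k$ and using the second, we also have

$$a_k\le Ce_k|\delta^k|+d_k|g(x^k)|,\qquad |g(x^k)|\le C\min\{e_k,|\delta^{k-1}|^2\}.\tag{2.2}$$

Finally, Taylor's theorem gives

$$H(x^{k+1}-x^*)+\nabla g(x^k)(\lambda^{k+1}-\lambda^*)=(H-B_k)\delta^k+O(e_k^2),$$

$$\nabla g(x^k)^T(x^{k+1}-x^*)=O(e_k^2).$$

The matrix of this system has a bounded inverse, so

$$e_{k+1}\le C\{\eta_k(e_k+e_{k+1})+e_k^2\}.\tag{2.3}$$

We shall also use the standard identity

$$\det B_+=\Big\{(1-\phi)\frac ba+\phi\,\frac{y^TB^{-1}y}{b}\Big\}\det B.\tag{2.4}$$

## 3. Sufficient conditions for superlinear convergence

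When $B_k$ is not known to be bounded, the difficulty is to control the multiplier in (1.2). The relevant quantity is

$$\beta_k=|B_k|^{1/2}\,\bar e_k,\qquad \bar e_k=\max\{e_{k-1},e_k,e_{k+1}\}.$$

**LEMMA 1.** *If $\beta_k\to0$, then $\lambda^k\to\lambda^*$. If $\{x^k\}$ converges Q-linearly, then $\beta_k\to0$.*

*Proof.* Since $|B_k\delta^k|\le|B_k|^{1/2}a_k^{1/2}$, (2.1) and (2.2) yield $a_k\le C\bar e_k^2+C\beta_k\bar e_ka_k^{1/2}$. Hence

$$a_k^{1/2}\le C\bar e_k(1+\beta_k).\tag{3.1}$$

It follows that $d_k\le C(\beta_k+\beta_k^2+e_k)$, which proves the first assertion.

Dropping the subtracted term in (1.3) and using (1.4), we obtain

$$|B_{k+1}|^{1/2}\le|B_k^{1/2}\Pi_k|+C\le|B_k|^{1/2}+Ca_k^{1/2}/|\delta^k|+C.$$

Suppose $e_{k+1}\le qe_k$ with $q<1$. Then $\bar e_k=e_{k-1}$ and $|\delta^k|\ge(1-q)e_k$. Multiplying the last display by $e_k$ and using (3.1) gives

$$\beta_{k+1}\le q\beta_k+Ce_{k-1}(1+\beta_k).$$

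Therefore $\beta_k\to0$. ∎

The next lemma uses the function $\psi(B)=\operatorname{tr}B-\log\det B$ of Byrd and Nocedal [3]. It is convex and satisfies $\psi(B)\ge|B|/2$.

**LEMMA 2.** *Let $H=I$. There are numbers $\omega_k\ge0$ such that*

$$\psi(B_{k+1})\le\psi(B_k)-\omega_k+C\epsilon_k(1+\phi|B_k|).\tag{3.2}$$

*If $\phi=0$ or $\{B_k\}$ is bounded, then in addition*

(a) *$\eta_k\to0$ along any subsequence on which $\omega_k+\epsilon_k\to0$;*

(b) *$e_{k+1}\le C\exp(\omega_k)\,e_k$.*

*Proof.* Divide $\delta$ and $y$ by $|\delta|$; this leaves the update unchanged. For the normalized vectors let

$$\omega^{(0)}=\frac{|B\delta|^2}{a}-1-\log a,\qquad \omega^{(1)}=a-1+\log\frac{y^TB^{-1}y}{b^2},$$

and put $\omega=(1-\phi)\omega^{(0)}+\phi\omega^{(1)}$. By the Cauchy–Schwarz inequality, both $\omega^{(0)}$ and $\omega^{(1)}$ are at least $a-1-\log a\ge0$.

By (1.4), $\log b=O(\epsilon)$. The BFGS update changes the trace by $1-|B\delta|^2/a+O(\epsilon)$, and the DFP update changes it by $1-a+O(\epsilon(1+|B|))$. With (2.4), this proves (3.2) for $\phi=0$ and $\phi=1$. The other cases follow from convexity, since (1.3) is affine in $\phi$.

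Along a subsequence as in (a), $a\to1$ and $b\to1$. If $\phi<1$, then $|B\delta|^2\to1$, so $|B\delta-\delta|\to0$. If $\phi=1$, then $y^TB^{-1}y\to1$, so

$$|B\delta-y|^2\le|B|(a-2b+y^TB^{-1}y)\to0.$$

This proves (a).

For (b), return to the original vectors and put $q=a_k/|\delta^k|^2$ and $p=|B_k\delta^k|/|\delta^k|\ge q$. By (2.1) and (2.2),

$$q|\delta^k|^2\le C(1+p)|\delta^k|e_k+Ce_k^2.$$

It is thus enough to show that $(1+p)/q\le C\exp(\omega_k)$. For bounded $B_k$ this follows from $\omega_k\ge-1-\log q$. For $\phi=0$ it follows from $\omega_k\ge p-1-\log q$. ∎

**THEOREM 3.1.** *Let the assumptions of § 2 hold, including (1.4) and $x^k\to x^*$. Suppose that any one of the following is true:*

(i) *$\phi=0$;*

(ii) *$\{B_k\}$ is bounded;*

(iii) *$\{x^k\}$ converges R-superlinearly;*

(iv) *$\{x^k\}$ converges R-linearly and $|B_k|=o(\bar e_k^{\,-2})$;*

(v) *$\{x^k\}$ converges Q-linearly.*

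*Then $\{B_k\}$ is bounded, $\lambda^k\to\lambda^*$, and $x^k\to x^*$ Q-superlinearly.*

*Proof.* By Lemma 1, (v) implies (iv). The other hypotheses and the conclusions are invariant under linear changes of variables, so we take $H=I$.

It suffices to establish

$$\sum_k(|B_k\delta^k|+e_k)<\infty.\tag{3.3}$$

Indeed, (2.1) then gives $d_k\to0$ and $\sum\epsilon_k<\infty$. By (3.2), $\{B_k\}$ is bounded and $\sum\omega_k<\infty$. Lemma 2(a) and (2.3) give the rate.

In case (iii), (3.3) holds because (1.3) and (1.4) allow at most exponential growth of $|B_k|$. In case (iv), Lemma 1 gives $\epsilon_k\to0$. Then (3.2) gives $|B_k|\le\exp(o(k))$, and (3.3) again follows.

We reduce (i) and (ii) to (iii). In both cases

$$\sum_{k<N}\epsilon_k=o(N).\tag{3.4}$$

For (ii) this is immediate from (2.1). For (i), the inequality

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+C-|B_k\delta^k|/|\delta^k|$$

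shows that $\sum_{k<N}|B_k\delta^k|/|\delta^k|=O(N)$. As $\delta^k\to0$, we get $\sum_{k<N}|B_k\delta^k|=o(N)$, and (2.1) gives (3.4).

Now (3.2) and (3.4) imply $\sum_{k<N}\omega_k=o(N)$. Fix $q\in(0,1)$. By Lemma 2(a) and (2.3), $e_{k+1}\le qe_k$ for all but $o(N)$ indices $k<N$. By Lemma 2(b), the product of the remaining ratios is at most $\exp(o(N))$. Thus $\limsup e_N^{1/N}\le q$. Since $q$ was arbitrary, (iii) holds. ∎

Case (i) is in the spirit of [5] and [11], and is included for comparison with the example. We show next that (i), (iii), (iv) and (v) are all sharp.

## 4. An example of two-step linear convergence

Fix $\phi\in(0,1]$. We identify $\mathbb C$ with $\mathbb R^2$ and write a dot for the real inner product. The variables are $x=(z,w)$, where $z=(u,\xi)\in\mathbb C\times\mathbb R$ and $w\in\mathbb C$. A complex number used as a vector in the $z$-space has $\xi$-component zero. We write $B[d]=d^TBd$ and call a pair $(x,B)$ a *state*.

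For a complex constant $c$, to be chosen, consider

$$\text{NLP}(r)\qquad \text{Minimize } f_r=\tfrac12|z|^2+\tfrac12r^2|w|^2\quad\text{subject to } g_r=w+\tfrac12u^2+rc\,\xi w=0.$$

The example is NLP(1). It has $x^*=0$, $\lambda^*=0$ and $H=I$. If $c$ is not real, its constraint gradients are independent everywhere.

The other values of $r$ describe the same problem under magnification. For complex $q\ne0$ let $T_q(u,\xi,w)=(qu,|q|\xi,q^2w)$. Then $f_r\circ T_q=|q|^2f_{r|q|}$ and $g_r\circ T_q=q^2g_{r|q|}$. Consequently

$$\mathcal T_q(x,B)=(T_q^{-1}x,\ |q|^{-2}T_q^TBT_q)\tag{4.1}$$

carries iterations for NLP($r$) to iterations for NLP($r|q|$), and preserves the moduli of the multipliers.

For a step $\delta=(\sigma_u,\sigma_\xi,\zeta)$ with multiplier $\lambda$, formula (1.2) reads

$$y=(\sigma_u+\lambda\bar\sigma_u,\ \ \sigma_\xi+r\chi\cdot\zeta,\ \ r^2\zeta+r\sigma_\xi\chi),\qquad \chi=\bar c\lambda.\tag{4.2}$$

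The run will alternate between long and short steps. A long step reduces the error by the factor $\rho$. A short step restores feasibility and, to leading order, leaves $z$ unchanged. Its update rotates and enlarges the dominant part of $B$, so that the pattern repeats at the next scale. We first construct this cycle at $r=0$ and then perturb it.

Let $\rho>0$ be small and let the following parameters lie in bounded sets: an angle $\alpha$, vectors $v\in\mathbb C$ and $\Gamma\in\mathbb R^3$, and a symmetric map $\Sigma$ of the $u$-plane, extended by zero to the $\xi$-axis. Put

$$q=\rho e^{i\alpha},\qquad u_0=-\frac1{1-q},\qquad S=I+\rho\Sigma.$$

Let $Y(\Gamma)$ be the state with point $(u_0,0,-u_0^2/2)$ and matrix

$$B[s,\zeta]=S[s]+\rho(\kappa-\Gamma\cdot s)^2,\qquad \kappa=v\cdot(\zeta+u_0s_u),\tag{4.3}$$

where $s=(s_u,s_\xi)$. Although this matrix is singular, it is positive definite on the null space $\zeta+u_0s_u=0$ of the linearized constraint. Hence (1.1) has a unique solution. Let $X(\Gamma)$ be the state obtained from $Y(\Gamma)$ by one iteration for NLP(0).

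For any state $X=(x,B)$, define

$$\Psi_0(X)=B_{zw}\zeta+z+\lambda\bar u,\qquad\text{where }\zeta=-g_0(x),\quad\lambda=-B_{ww}\zeta.\tag{4.4}$$

The equation $\Psi_0(X)=0$ says that the step $(0,\zeta)$ and the multiplier $\lambda$ solve (1.1) for NLP(0).

**LEMMA 3.** *Let $\sigma=-(S+\rho\Gamma\Gamma^T)^{-1}u_0$ and $\nu=\Gamma\cdot\sigma$. The step from $Y(\Gamma)$ has $z$-component $\sigma$ and multiplier $\rho\nu v$, and*

$$y=(\hat y,0),\qquad \hat y=\sigma+\rho\nu v\bar\sigma_u,\qquad a=S[\sigma]+\rho\nu^2,\qquad b=\hat y\cdot\sigma.$$

*The matrix of $X(\Gamma)$ is $S_+[s]+\rho\theta(\kappa-\Gamma_+\cdot s)^2$, where*

$$\theta=1-(1-\phi)\frac{\rho\nu^2}{a},\qquad \Gamma_+=\frac1\theta\Big(I-\frac{\hat y\sigma^T}{b}\Big)\Big(\Gamma+(1-\phi)\frac{\nu u_0}{a}\Big),$$

*and $S_+$ is positive definite with*

$$S_+\sigma=\hat y,\qquad \theta\det S_+=\Big\{(1-\phi)\frac ba+\phi\frac{S^{-1}[\hat y]}{b}\Big\}\det S.\tag{4.5}$$

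*With $\nu'=\tfrac12\theta\,v\cdot\sigma_u^2$, the multiplier in (4.4) at $X(\Gamma)$ is $\lambda'=\rho\nu'v$, and*

$$\Psi_0(X(\Gamma))=\rho F,\qquad F=-\Sigma\sigma-\nu\Gamma+\nu'(\Gamma_++v\bar\sigma_u).\tag{4.6}$$

*Proof.* The linearized constraint gives $\kappa=0$. The first equation of (1.1) then becomes

$$\lambda=\rho\nu v,\qquad S\sigma+\rho\nu\Gamma+u_0=0.\tag{4.7}$$

Together with (4.2), this proves the first statement. In particular $a,b=1+O(\rho)$.

Both $B$ and the linear form $y$ depend only on $(s,\kappa)\in\mathbb R^4$, so the update may be computed in these variables. In them $B$ is positive definite, $\det B=\rho\det S$, and $B^{-1}[y]=S^{-1}[\hat y]$. Also $\delta=(\sigma,0)$, $B\delta=-(u_0,\rho\nu)$ and $\Pi(0,1)=(0,1)$. Therefore

$$B_+(0,1)=\Pi^T\Big\{\rho(-\Gamma,1)-(1-\phi)\frac{\rho\nu}{a}(u_0,\rho\nu)\Big\}=\rho\theta(-\Gamma_+,1).$$

Completing the square in $\kappa$ gives the stated form of $B_+$. Since $\Gamma_+\cdot\sigma=0$, the secant equation and (2.4) give (4.5).

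At the new point $g_0=\sigma_u^2/2$. In the variables $(s,\zeta)$,

$$B_+(0,-\sigma_u^2/2)=-\rho\nu'(v\bar u_0-\Gamma_+,\ v).$$

Thus $\lambda'=\rho\nu'v$ and $\Psi_0=u_0+\sigma+\rho\nu'(\Gamma_++v\bar\sigma_u)$. Equation (4.7) now gives (4.6). ∎

We next choose the parameters so that a short step follows, and so that $S$ is reproduced up to a rotation. Let $R$ be the rotation $(u,\xi)\mapsto(e^{i\alpha}u,\xi)$.

**LEMMA 4.** *For all sufficiently small $\rho>0$ there are $\alpha,v,\Sigma,\Gamma^*$, having limits as $\rho\to0$, such that at $\Gamma=\Gamma^*$:*

(a) *$\sigma=1$, $F=0$ and $S_+=RSR^T$;*

(b) *$\operatorname{Re}v>0$ and $e^{2i\alpha}v$ is purely imaginary;*

(c) *$0<\nu<\nu'$ and $|\lambda'|<\rho$;*

(d) *$\partial F/\partial\Gamma$, taken with $\alpha,v,\Sigma$ fixed, is nonsingular.*

*Proof.* Take real unknowns $\nu,t,\tau,\alpha$, with $\nu,t>0$ and $0<\alpha<\pi/2$, and set

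$$v=2t\nu(1+i\cot2\alpha),\qquad \Sigma s=\tau s_u+e^{-2i\alpha}(\nu v-\tau)\bar s_u,\qquad \Gamma=\frac1\nu\Big(\frac{e^{i\alpha}}{1-q}-\Sigma1\Big).$$

Then $e^{2i\alpha}v=2it\nu/\sin2\alpha$, which gives (b). We impose the equations

$$\Gamma_1=\nu,\qquad F=0,\qquad \frac1\rho\Big\{\theta-(1-\phi)\frac ba-\phi\frac{S^{-1}[\hat y]}b\Big\}=0.\tag{4.8}$$

The first implies $(S+\rho\Gamma\Gamma^T)1=-u_0$, so that $\sigma=1$ and $\Gamma\cdot\sigma=\nu$. We may therefore form the other two with $\sigma=1$ and with the unknown $\nu$. The $\xi$-component of $F$ vanishes identically, so there are four real equations.

The expression in braces equals $\rho(\Sigma_{11}-2t\nu^2)+O(\rho^2)$, and the system extends smoothly to $\rho=0$. There $\sigma=\hat y=-u_0=1$ and $a=b=\theta=1$. The system becomes

$$\Sigma_{11}+\nu^2=\cos\alpha,\qquad e^{i\alpha}=t\{\nu v+i(\sin\alpha-\Sigma_{21})\},\qquad \Sigma_{11}=2t\nu^2,\tag{4.9}$$

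where

$$\Sigma_{11}=\tau(1-\cos2\alpha)+4t\nu^2\cos2\alpha,\qquad \Sigma_{21}=\tau\sin2\alpha+2t\nu^2\frac{\cos4\alpha}{\sin2\alpha}.$$

The last equation of (4.9) is linear in $\tau$ with nonzero coefficient. Solving it gives $\Sigma_{21}=-2t\nu^2\cot2\alpha$. The other equations are then

$$(2t+1)\nu^2=\cos\alpha,\qquad 2t^2\nu^2=\cos\alpha,\qquad (t-1)\sin\alpha+4t^2\nu^2\cot2\alpha=0.$$

Invertible row operations reduce them to

$$2t^2-2t-1=0,\qquad (3-t)\sin^2\alpha=1,\qquad 2t^2\nu^2=\cos\alpha.$$

These determine in turn $t=(1+\sqrt3)/2$, $\alpha$ and $\nu$, each as a simple root. The implicit function theorem therefore solves (4.8) for small $\rho$.

The vectors $\sigma,\hat y,\Gamma$ have no $\xi$-component, so $S_+$, like $S$, fixes the $\xi$-axis pointwise. The definition of $\Sigma$ gives $RSR^T1=1+\rho\nu v=\hat y$. By (4.5) and (4.8), the symmetric $2\times2$ blocks of $S_+$ and $RSR^T$ have the same first column and the same determinant. Their common leading entry is positive, so they are equal. This proves (a).

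As $\rho\to0$, we have $\nu'/\nu=\theta t\to(1+\sqrt3)/2$ and $\nu'|v|\to1/(2\sin\alpha)<1$. This proves (c).

Finally, $F$ is smooth in $\Gamma$ and the parameters near $\rho=0$. At $\rho=0$, for arbitrary $\Gamma$,

$$F=-\Sigma1-\Gamma_1\Gamma+\tfrac12(\operatorname{Re}v)\{(0,\Gamma_2,\Gamma_3)+v\}.$$

At the solution its Jacobian is triangular, with diagonal entries $-2\nu$, $(t-1)\nu$ and $(t-1)\nu$. Continuity gives (d). ∎

Fix such a $\rho$ and put $X^*=X(\Gamma^*)$. We now choose $c$. Take $\chi^*=\chi_1+i\chi_2$ with

$$|\chi^*|<1,\qquad i\Big(\operatorname{Im}v+\frac{\chi_1\chi_2}{1-\chi_1^2}\operatorname{Re}v\Big)=\frac{e^{2i\alpha}v}{\rho\sqrt{\phi\theta}}.\tag{4.10}$$

This is where $\phi>0$ is needed. By Lemma 4(b), the equation has the form $\chi_2=L(1-\chi_1^2)/\chi_1$ with $L$ real, and $L\neq0$ for small $\rho$. Every $\chi_1<1$ sufficiently near $1$ gives $|\chi^*|<1$. Define $c$ by $\bar c\lambda'=\chi^*$. The argument of $\chi^*$ varies with $\chi_1$, so we can take $c$ nonreal.

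For NLP(0), the short step from $X^*$ has $y=0$, so its update is undefined. We obtain a smooth limit by treating the $z$-component of $y/r^2$ as an additional unknown $p$.

**LEMMA 5.** *There are $p^*\in\mathbb R^3$ and smooth maps $\mathcal N(X,p,r)$ and $\Psi(X,p,r)$, defined near $(X^*,p^*,0)$, with the following properties.*

(a) *If $r>0$ and $\Psi(X,p,r)=0$, then one iteration for NLP($r$) from $X$, followed by $\mathcal T_q$, produces the state $\mathcal N(X,p,r)$. The matrix of this state is positive definite.*

(b) *$\Psi(X,p,0)=\Psi_0(X)$.*

(c) *$\mathcal N(X^*,p,0)=Y(\Gamma(p))$, where $p\mapsto\Gamma(p)$ is an affine bijection and $\Gamma(p^*)=\Gamma^*$.*

*Proof.* We work near $(X^*,p,0)$ for an arbitrary $p=(p_u,p_\xi)$, and select $p^*$ below. Seek a multiplier $\lambda$ near $\lambda'$ and a step $\delta=(\sigma_u,\sigma_\xi,\zeta)$ with

$$\sigma_u=r^2\,\frac{p_u-\lambda\bar p_u}{1-|\lambda|^2},\qquad \sigma_\xi=r^2p_\xi-r\chi\cdot\zeta.\tag{4.11}$$

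By (4.2),

$$y=r^2(p,h),\qquad h=\zeta-(\chi\cdot\zeta)\chi+rp_\xi\chi.$$

At $r=0$, the linearized constraint and the $w$-component of the first equation of (1.1) read $\zeta+g_0(x)=0$ and $B_{ww}\zeta+\lambda=0$. By the implicit function theorem, these two components of (1.1) determine $(\zeta,\lambda)$ as smooth functions of $(X,p,r)$. Let $\Psi$ be the $z$-component of $B\delta+l_x(x,\lambda)$. Then (b) holds, and $\Psi=0$ means that all of (1.1) is satisfied. The solution of (1.1) is unique, because near $X^*$ the matrix is positive definite on the null space of the linearized constraint.

For $r\ne0$,

$$\Pi=I-\frac{\delta\,(p,h)^T}{(p,h)\cdot\delta},\qquad \frac{yy^T}{b}=r^2\,\frac{(p,h)(p,h)^T}{(p,h)\cdot\delta}.$$

At $(X^*,p,0)$ we have $\delta=(0,-\tfrac12)$ and $h=-\tfrac12(1-\chi_1\chi^*)$. Hence

$$(p,h)\cdot\delta=\tfrac14(1-\chi_1^2)>0,\qquad B[\delta]=\tfrac14\rho\theta(\operatorname{Re}v)^2>0.$$

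The updated state thus extends smoothly to $r=0$. Define $\mathcal N$ by applying $\mathcal T_q$ to it.

To prove (c), write the matrix of $X^*$ as $S_+[s]+\rho\theta(v\cdot\zeta+\ell\cdot s)^2$, where $\ell=v\bar u_0-\Gamma_+$. The step has no $z$-component, so the matrix in parentheses in (1.3) is

$$B^\flat[s,\zeta]=S_+[s]+\phi\rho\theta(v\cdot\zeta+\ell\cdot s)^2.$$

Composition with $\Pi$ replaces $v$ and $\ell$ by

$$v'=v-\frac{\operatorname{Re}v}{\operatorname{Re}h}\,h,\qquad \ell'=\ell-\frac{\operatorname{Re}v}{\operatorname{Re}h}\,p.$$

The vector $v'$ is the left side of the equation in (4.10). By that equation and $S_+=RSR^T$, the map $\mathcal T_q$ takes the updated matrix to

$$S[s]+\rho\big(v\cdot\zeta+\sqrt{\phi\theta}\,R^T\ell'\cdot s\big)^2.$$

This is (4.3) with $\Gamma(p)=v\bar u_0-\sqrt{\phi\theta}\,R^T\ell'$, an affine bijection of $p$. The new point is feasible and has $z=u_0+1=qu_0$, so $\mathcal T_q$ takes it to $(u_0,0,-u_0^2/2)$. Choosing $p^*$ with $\Gamma(p^*)=\Gamma^*$ proves (c).

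It remains to check positive definiteness. At the base point, $B^\flat$ is positive semidefinite, with kernel spanned by $(0,iv)$. Since $v'\ne0$, the vector $h$ is not parallel to $v$. So $B^\flat$ is positive definite on $(p,h)^\perp$, which is the range of $\Pi$. This persists nearby. Thus, for some $\mu_0>0$, the updated matrix satisfies

$$B_+[d]\ge\mu_0\{|\Pi d|^2+r^2((p,h)\cdot d)^2\}.\tag{4.12}$$

For $r>0$ the right side vanishes only at $d=0$. ∎

The last lemma turns the limiting cycle into an exact run. Its proof is the usual Lyapunov–Perron argument for stable manifolds; cf. [10].

**LEMMA 6.** *Let $\Phi(X,p,r)$ and $\Psi(X,p,r)$ be smooth near $(X^*,p^*,0)$, with $\Phi=X^*$, $\Psi=0$ and $\Psi_p=0$ at that point. Suppose that $\Psi_X\Phi_p$ is nonsingular there, and let $0<\rho<1$. Then there is $\gamma\in(\rho,1)$ such that, for all small $\varepsilon>0$, the equations*

$$X_{j+1}=\Phi(X_j,p_j,r_j),\qquad \Psi(X_{j+1},p_{j+1},r_{j+1})=0\qquad(j\ge0),\tag{4.13}$$

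*with $r_j=\varepsilon\rho^j$, have a solution satisfying $|X_j-X^*|+|p_j-p^*|\le C\varepsilon\gamma^j$.*

*Proof.* Put $A=\Phi_X$, $J=\Phi_p$, $K=\Psi_X$ and $A'=A-J(KJ)^{-1}KA$. Choose $\gamma\in(\rho,1)$ different from the modulus of every eigenvalue of $A'$. Give sequences the norm $\sup_j\gamma^{-j}|\cdot|$.

The residuals of (4.13) define a $C^1$ map of the sequences $\{X_j-X^*\}$, $\{p_j-p^*\}$ and of $\varepsilon$, and this map vanishes at zero. By the implicit function theorem, it suffices to find a bounded linear solution operator for

$$U_{j+1}-AU_j-JV_j=m_j,\qquad KU_{j+1}=n_j.$$

Set $V_j=(KJ)^{-1}(n_j-Km_j-KAU_j)$. The second equation then follows from the first. The first becomes $U_{j+1}=A'U_j+m_j'$, where $m'_j=m_j+J(KJ)^{-1}(n_j-Km_j)$.

Let $E_-$ and $E_+$ be the spectral projections of $A'$ for the eigenvalues of modulus below and above $\gamma$. Then

$$U_j=\sum_{i<j}(A')^{j-1-i}E_-m'_i-\sum_{i\ge j}(A')^{j-1-i}E_+m'_i$$

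is a solution, the negative powers being taken on the range of $E_+$. Both sums are bounded operators in the chosen norm. ∎

**THEOREM 4.1.** *Let $\phi\in(0,1]$. For every sufficiently small $\rho>0$ there is a nonreal $c$ for which the problem*

$$\text{Minimize }\tfrac12(|u|^2+\xi^2+|w|^2)\quad\text{subject to }(1+c\xi)w+\tfrac12u^2=0$$

*has the following property. There are points $x^0$ arbitrarily close to $x^*=0$, each with a positive definite $B_0$, from which (1.1)–(1.3) generates an infinite run such that:*

(i) *$e_{2j+1}/e_{2j}\to\rho$ and $e_{2j+2}/e_{2j+1}\to1$;*

(ii) *for some $\mu>0$, $\mu I\preceq l_{xx}(x,\lambda^{k+1})\preceq2I$ for all $x$ and $k$, so that (1.4) holds;*

(iii) *the $B_k$ are positive definite, $\{B_k^{-1}\}$ is bounded, and $|B_k|e_k^2$ lies between two positive constants;*

(iv) *$|\lambda^{k+1}-\lambda^*|$ is at most $\rho$ and is bounded away from zero.*

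*Proof.* Let $\Phi(X,p,r)$ be the result of one iteration for NLP($\rho r$) from $\mathcal N(X,p,r)$. This map is smooth near $(X^*,p^*,0)$, because at $Y(\Gamma^*)$ the system (1.1) is nonsingular and $a,b>0$. By Lemmas 3 and 5,

$$\Phi(X^*,p^*,0)=X^*,\qquad \Psi_0(\Phi(X^*,p,0))=\rho F(\Gamma(p)).$$

Lemma 4(a), (d) and Lemma 5(b), (c) now verify the hypotheses of Lemma 6.

Take its solution and put $Y_j=\mathcal N(X_{j-1},p_{j-1},r_{j-1})$ for $j\ge2$. For NLP($r_j$), one iteration takes $Y_j$ to $X_j$, and the next takes $X_j$ to $\mathcal T_q^{-1}Y_{j+1}$. By (4.1), the states

$$\mathcal T_{\varepsilon q^j}^{-1}Y_j,\qquad \mathcal T_{\varepsilon q^j}^{-1}X_j\qquad(j=2,3,\dots)$$

form a run for NLP(1). We number it from $k=0$. Its matrices are positive definite, by Lemma 5(a) and because $b>0$ on the long steps.

The two states displayed have errors

$$r_j|u_0|\{1+O(\varepsilon\gamma^j)\}\qquad\text{and}\qquad\rho r_j|u_0|\{1+O(\varepsilon\gamma^j)\}.$$

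This proves (i), and shows that $x^0\to0$ as $\varepsilon\to0$.

Their multipliers have moduli $\rho\nu|v|+O(\varepsilon\gamma^j)$ and $\rho\nu'|v|+O(\varepsilon\gamma^j)$. For small $\varepsilon$, Lemma 4(c) gives (iv). Since $|c|\rho\nu'|v|=|\chi^*|<1$, it also gives $\sup_k|c\lambda^{k+1}|<1$. By (4.2), the eigenvalues of $l_{xx}(x,\lambda)$ are $1$, $1\pm|\lambda|$ and $1\pm|c\lambda|$. This proves (ii).

Up to an orthogonal transformation, undoing the scaling replaces a matrix $B$ by $DBD$, where $D=\operatorname{diag}(I_3,r_j^{-1}I_2)$. The $ww$-blocks of $Y(\Gamma^*)$ and $X^*$ are nonzero, so $|B_k|$ is of exact order $e_k^{-2}$.

On a short step the $z$-component of $\delta$ is $O(r)$, by (4.11). The formula for $\Pi$ therefore gives, for $d=(s,\zeta)$,

$$|s|+r|\zeta|\le C\{|\Pi d|+r|(p,h)\cdot d|\}.$$

With (4.12), this bounds $B_k^{-1}$ for even $k$. The following matrix is at least as large as the BFGS update of $B_k$. That update has inverse $\Pi B_k^{-1}\Pi^T+\delta\delta^T/b$, which is bounded by (1.4). This proves (iii). ∎

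The run converges $j$-step Q-linearly for every $j\ge2$, and $e_k^{1/k}\to\sqrt\rho$. Hence in Theorem 3.1:

- no $\phi\in(0,1]$ can be admitted in (i);
- no positive bound on the R-factor can replace (iii);
- $o(\bar e_k^{\,-2})$ cannot be replaced by $O(\bar e_k^{\,-2})$ in (iv);
- one step cannot be replaced by two in (v).

A line search need not disturb the example. Consider the exact penalty function $f+\frac12\|g\|_1$, of the kind used by Han [8]. For small $\rho$ its weight exceeds all the multipliers. On a long step, in units of $r_j^2$, its directional derivative is $-1+O(\rho)+O(\varepsilon)$, and its change is at most $-\frac12+\frac{\sqrt2}4+O(\rho)+O(\varepsilon)$. On a short step, both quantities equal $-\frac12\|g(x^k)\|_1(1+O(\varepsilon))$. So, for small $\rho$ and then small $\varepsilon$, every unit step passes the Armijo test with parameter $1/10$.

The matrix $B_0$ in Theorem 4.1 is large, so there is no conflict with local theorems which take $B_0$ close to $H$. The starting data are specially chosen, and we do not know whether the same behavior can occur on a set of starting data of positive measure.
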